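# ITERATIVE METHODS FOR SADDLE POINT PROBLEMS WITH VARIABLE PRECONDITIONERS: EXACT WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inexact Uzawa algorithms and methods with symmetric block preconditioners are studied when the diagonal blocks of the preconditioner change arbitrarily, from step to step, between given symmetric bounds. The convergence rate is at most the largest spectral radius in an associated family of fixed complex preconditioners, and equality holds if the problem is taken in two copies. For inexact Uzawa algorithms under the usual spectral inequalities, with a zero (2,2) block and at least two constraints, no second copy is needed. This gives the exact worst-case rate in terms of the four spectral constants, and an explicit necessary and sufficient condition for convergence. Zulehner's estimates for these algorithms are thereby extended to two variable preconditioners and replaced by best possible ones.

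## 1. Introduction

We are concerned with the iterative solution of

$$\mathcal K\begin{pmatrix}u\\p\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix},\qquad \mathcal K=\begin{pmatrix}A&B^T\\B&-D\end{pmatrix}.\tag{1.1}$$

Here $A\in\mathbb R^{n\times n}$ is symmetric and positive definite, $B\in\mathbb R^{m\times n}$ has rank $m$, and $D$ is symmetric and positive semidefinite. The main case is $D=0$, which arises from mixed finite elements and from quadratic programs with equality constraints. We write $C=D+BA^{-1}B^T$ for the Schur complement, and $X\le Y$ if $Y-X$ is positive semidefinite.

Two classes of methods combine symmetric positive definite preconditioners $\hat A$ for $A$ and $\hat C$ for $C$: the inexact Uzawa algorithms [1, 3, 7] and the methods of Bank, Welfert and Yserentant [2]. Zulehner [18] gave a common theory for $D=0$. For the first class it rests on the inequalities

$$\alpha_1\hat A\le A\le\alpha_2\hat A,\qquad \gamma_1\hat C\le C\le\gamma_2\hat C\tag{1.2}$$

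with positive constants. For fixed preconditioners and $\alpha_1\le1\le\alpha_2$, Theorem 4.3 in [18] bounds a norm of the iteration matrix, and the bound is less than one if

$$\alpha_2(2+\gamma_2)<4.\tag{1.3}$$

The theory for fixed preconditioners has since been refined by Notay [12, 13] and by Chen and Wu [5].

Less is known if the preconditioners change during the iteration, as they do when inner iterations are used. The eigenvalues of the individual iteration matrices then no longer determine convergence. Upper bounds are given for inexact Uzawa algorithms with variable $\hat A$ in [3], [6], [10] and [18, Theorem 4.5], and for the second class with variable $\hat C$ in [2], [16] and [18, Theorem 5.5]. Modified algorithms are treated in [4, 10]. To our knowledge, neither the exact rate nor the exact region of convergence has been determined for general constants in (1.2).

Our purpose is to determine both. Let $D=0$ and $m\ge2$, and let both preconditioners vary subject to (1.2). We prove that, for every $A$ and $B$, the worst-case rate of the inexact Uzawa algorithm is the largest modulus of a root of

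$$\chi(z;\alpha,\gamma)=z^2-[2-(1+\gamma)\alpha]z+1-\alpha,\tag{1.4}$$

where $\alpha$ and $\gamma$ range over the *complex discs* with diameters $[\alpha_1,\alpha_2]$ and $[\gamma_1,\gamma_2]$. The algorithm converges for all such preconditioners if and only if (1.3) holds and

$$\Big(\sqrt{\alpha_1\alpha_2\gamma_1\gamma_2}+\sqrt{[4-\alpha_1(2+\gamma_1)][4-\alpha_2(2+\gamma_2)]}\Big)^2>8(2-\alpha_1-\alpha_2).\tag{1.5}$$

If $\alpha_1+\alpha_2\ge2$, the worst-case rate is the same as for fixed preconditioners.

These results follow from a theorem that covers both classes and general matrix bounds. Its tools come from robust control, whose use for iterative methods is familiar from [11]. For a single norm-bounded perturbation, fixed complex perturbations are known to govern the time-varying case [8]. For two independent blocks, stability under fixed complex perturbations does not in general give a common quadratic Lyapunov function [15]. We overcome this by Zulehner's idea of symmetrizing with block diagonal matrices. It is applied here to a pencil with a complex parameter $z$, and the modulus of the scaling turns out to depend on $|z|$ only.

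Section 2 describes the methods, and Section 3 contains the general theorem. It is evaluated for the two classes in Sections 4 and 5. Section 6 gives examples.

## 2. The iterative methods

Both classes are of the form

$$\hat{\mathcal K}_k\begin{pmatrix}u_{k+1}-u_k\\p_{k+1}-p_k\end{pmatrix}=\begin{pmatrix}f\\g\end{pmatrix}-\mathcal K\begin{pmatrix}u_k\\p_k\end{pmatrix},\qquad \hat{\mathcal K}_k=\begin{pmatrix}\hat A_k&\vartheta B^T\\B&-\hat S_k\end{pmatrix}.$$

For inexact Uzawa algorithms, $\vartheta=0$ and $\hat S_k=\hat C_k$. For symmetric preconditioners, $\vartheta=1$ and $\hat S_k=\hat C_k-B\hat A_k^{-1}B^T$. The errors $x_k\in\mathbb R^{n+m}$ satisfy

$$\hat{\mathcal K}_k(x_{k+1}-x_k)+\mathcal Kx_k=0.\tag{2.1}$$

We denote the Euclidean norm by $|\cdot|$, the spectral norm by $\|\cdot\|$ and the spectral radius by $\rho(\cdot)$.

### 2.1. Admissible preconditioners

Let real symmetric matrices $A_-\le A_+$ and $S_-\le S_+$ be given, such that $A_-$ and $S_-+\vartheta BA_+^{-1}B^T$ are positive definite. A preconditioner, and its iteration matrix $\mathcal M=I-\hat{\mathcal K}^{-1}\mathcal K$, are called *admissible* if $\hat A$ and $\hat S$ are real symmetric and

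$$A_-\le\hat A\le A_+,\qquad S_-\le\hat S\le S_+.\tag{2.2}$$

A block is kept fixed by letting its two bounds coincide. The *convergence rate* is the supremum of $\limsup|x_k|^{1/k}$ over all initial errors and all sequences of admissible preconditioners. These may depend on the iterates.

Let $\hat{\mathcal K}_\circ$ be the preconditioner formed from the midpoints in (2.2), and let $\mathcal M_\circ$ be its iteration matrix. Put

$$L_1=\big(\tfrac12(A_+-A_-)\big)^{1/2},\qquad L_2=\big(\tfrac12(S_+-S_-)\big)^{1/2},\qquad \mathcal L=\operatorname{diag}(L_1,L_2).$$

The admissible preconditioners are exactly the matrices

$$\hat{\mathcal K}_\Delta=\hat{\mathcal K}_\circ+\mathcal L\Delta\mathcal L,\qquad \Delta=\operatorname{diag}(\Delta_1,\Delta_2),\quad\|\Delta\|\le1,\tag{2.3}$$

with real symmetric $\Delta$.

### 2.2. Complex preconditioners

We now allow arbitrary complex blocks in (2.3).

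**Lemma 2.1.** *All these matrices $\hat{\mathcal K}_\Delta$ are nonsingular.*

*Proof.* The Hermitian parts of $\hat A$ and $\hat S$ are bounded below by $A_-$ and $S_-$. This settles $\vartheta=0$.

For $\vartheta=1$ write $y=\hat Au=A_+u-L_1h$ with $h=(I-\Delta_1)L_1u$. From $|L_1u-h|\le|L_1u|$ and $2L_1^2\le A_+$ we obtain

$$\operatorname{Re}\langle(\hat A^{-1}-A_+^{-1})y,y\rangle=\operatorname{Re}\langle h,L_1u\rangle-\langle L_1A_+^{-1}L_1h,h\rangle\ge\tfrac12|h|^2-\tfrac12|h|^2=0.$$

Hence $\hat S+B\hat A^{-1}B^T$ has a positive definite Hermitian part. □

We may therefore define

$$\rho_c=\max_\Delta\rho(\mathcal M_\Delta),\qquad \mathcal M_\Delta=I-\hat{\mathcal K}_\Delta^{-1}\mathcal K,$$

where the maximum is over all complex $\Delta$ in (2.3).

The *doubled problem* is obtained by replacing each matrix $X$ among $A,B,D,A_\pm,S_\pm$ by $\operatorname{diag}(X,X)$. Its admissible preconditioners are real and may couple the two copies.

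## 3. Symmetrization and the exact rate

Consider the pencil $\mathcal T(z)=(z-1)\hat{\mathcal K}_\circ+\mathcal K=\hat{\mathcal K}_\circ(zI-\mathcal M_\circ)$. Its diagonal blocks are complex symmetric. Its off-diagonal blocks are $z^\vartheta B^T$ and $zB$. For $z\ne0$ put

$$\Lambda(z)=\operatorname{diag}\big(z^{(1-\vartheta)/2}I,\ I\big),$$

with either square root. Then $\Lambda\mathcal T\Lambda^{-1}$ is complex symmetric. If $z$ is not an eigenvalue of $\mathcal M_\circ$, the same holds for

$$\mathcal G(z)=(z-1)\,\mathcal L\,\Lambda(z)\,\mathcal T(z)^{-1}\Lambda(z)^{-1}\mathcal L.$$

The next lemma uses the known fact that the structured singular value of a complex symmetric matrix, for full diagonal blocks, equals its norm (compare [17]). We include the argument.

**Lemma 3.1.** *Let $z\ne0$ not be an eigenvalue of $\mathcal M_\circ$. Then $z$ is an eigenvalue of some $\mathcal M_\Delta$ if and only if $\|\mathcal G(z)\|\ge1$.*

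*Proof.* Since $\Lambda$ commutes with $\mathcal L$ and $\Delta$,

$$\det\big((z-1)\hat{\mathcal K}_\Delta+\mathcal K\big)=\det\mathcal T(z)\,\det(I+\mathcal G(z)\Delta).$$

This is nonzero if $\sigma=\|\mathcal G(z)\|<1$.

Let $\sigma\ge1$. By the Takagi factorization [9, Section 4.4], a complex symmetric matrix equals $U\Sigma U^T$, where $U$ is unitary and $\Sigma$ is the diagonal matrix of singular values. So there is $\xi=(\xi_1,\xi_2)\ne0$ with $\mathcal G(z)\xi=\sigma\bar\xi$. Put

$$\Delta_i=-\frac{\xi_i\xi_i^T}{\sigma|\xi_i|^2},$$

or $\Delta_i=0$ if $\xi_i=0$. Then $\|\Delta\|\le1$ and $\Delta\bar\xi=-\xi/\sigma$. Hence $(I+\mathcal G(z)\Delta)\bar\xi=0$. □

We also need the bounded real lemma, a case of the strict Kalman–Yakubovich–Popov lemma [14, Theorem 2]. Let $F,G,H,J$ be real matrices with $\rho(F)<1$ and $\|H(\omega I-F)^{-1}G+J\|<1$ for $|\omega|=1$. Then there is a real symmetric positive definite $\mathcal P$ such that

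$$\|Fx+Gy\|_{\mathcal P}^2+|Hx+Jy|^2<\|x\|_{\mathcal P}^2+|y|^2\qquad\text{for }(x,y)\ne0,$$

where $\|x\|_{\mathcal P}^2=\langle\mathcal Px,x\rangle$.

**Theorem 3.2.** *For either class of methods and any bounds as in Section 2.1, the following holds.*

1. *Let $\rho>\rho(\mathcal M_\circ)$. Then $\rho>\rho_c$ if and only if $\|\mathcal G(z)\|<1$ on $|z|=\rho$.*
2. *For each $\rho>\rho_c$ there is a symmetric positive definite $\mathcal P$ with $\|\mathcal M\|_{\mathcal P}\le\rho$ for all admissible $\mathcal M$. In particular, the convergence rate is at most $\rho_c$.*
3. *The convergence rate of the doubled problem equals $\rho_c$. It has an admissible sequence of preconditioners and an $x_0\ne0$ with $|x_k|=\rho_c^k|x_0|$ for all $k\ge1$.*

*Proof.* By Lemma 3.1, the condition in statement 1 says that no $\mathcal M_\Delta$ has an eigenvalue of modulus $\rho$. The set of all $\Delta$ is connected and contains $0$. Statement 1 therefore follows from the continuity of the spectral radius.

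Let $\rho>\rho_c$ and $\mathcal W=\operatorname{diag}(\rho^{(1-\vartheta)/2}I,I)$. For arbitrary $x,y$ define $x_+$ by

$$\hat{\mathcal K}_\circ(x_+-x)+\mathcal Kx+\mathcal Ly=0.$$

Consider the linear system with state $x$, input $\mathcal Wy$, next state $x_+/\rho$ and output $\mathcal W\mathcal L(x_+-x)$. Its state matrix is $\mathcal M_\circ/\rho$. Its transfer matrix at $\omega$, $|\omega|=1$, is

$$-(z-1)\,\mathcal W\mathcal L\,\mathcal T(z)^{-1}\mathcal L\mathcal W^{-1},\qquad z=\rho\omega.$$

Since $\Lambda(z)\mathcal W^{-1}$ is unitary for every $z$ on this circle, the transfer matrix has norm $\|\mathcal G(z)\|<1$. The bounded real lemma gives

$$\rho^{-2}\|x_+\|_{\mathcal P}^2+|\mathcal W\mathcal L(x_+-x)|^2<\|x\|_{\mathcal P}^2+|\mathcal Wy|^2\qquad\text{for }(x,y)\ne0.\tag{3.1}$$

A step (2.1) corresponds to $y=\Delta\mathcal L(x_+-x)$. As $\mathcal W$ commutes with $\Delta$, we have $|\mathcal Wy|\le|\mathcal W\mathcal L(x_+-x)|$. This proves statement 2.

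Now choose $\Delta$, $z$ and $x\ne0$ with $\mathcal M_\Delta x=zx$ and $|z|=\rho_c$, and put $x_k=z^kx$. We identify $\mathbb C^n$ and $\mathbb C^m$ with $\mathbb R^{2n}$ and $\mathbb R^{2m}$. Real matrices then act as their doubles.

For each $k$ and $i$, let $\xi$ be the $i$-th block of $\mathcal L(x_{k+1}-x_k)$. Since $|\Delta_i\xi|\le|\xi|$, there is a real symmetric matrix of norm at most one that maps $\xi$ to $\Delta_i\xi$. One can take a multiple of a Householder reflection or of the identity. With these matrices in place of $\Delta_i$, formula (2.3) defines admissible preconditioners of the doubled problem, and $(x_k)$ satisfies (2.1).

Finally, doubling changes neither the spectrum of $\mathcal M_\circ$ nor $\|\mathcal G(z)\|$. By Lemma 3.1 it does not change $\rho_c$, so statement 2 gives the matching upper bound. □

*Remark 3.3.* Suppose that the problem and the bounds (2.2) split into a direct sum. Summands with $m=0$ are allowed. Then $\mathcal M_\circ$ and $\mathcal G$ split as well, although the preconditioners need not. By Lemma 3.1, $\rho_c$ is the maximum of the corresponding numbers of the summands. Adding the inequalities (3.1) shows that $\mathcal P$ can be taken as a direct sum.

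The following observation makes the scalar cases explicit.

**Lemma 3.4.** *Let $\rho>0$, and let $\varphi(t)=ct^2+c't+c''$ be real with $\varphi(\pm\rho)>0$. Then $\varphi>0$ on $[-\rho,\rho]$ if and only if*

$$\big(\sqrt{\varphi(\rho)}+\sqrt{\varphi(-\rho)}\big)^2>4c\rho^2.$$

*Proof.* For $t=(2\tau-1)\rho$ with $0<\tau<1$,

$$\frac{\varphi(t)}{\tau(1-\tau)}=\frac{\varphi(\rho)}{1-\tau}+\frac{\varphi(-\rho)}{\tau}-4c\rho^2.$$

Now minimize over $\tau$. □

We apply it with $t=\operatorname{Re}z$ on $|z|=\rho$. There $|z-1|^2=1+\rho^2-2t$. Moreover, for real $n_j$, the expression $|n_2z^2+n_1z+n_0|^2$ is a polynomial in $t$ of degree at most two, in which $t^2$ has the coefficient $4n_2n_0$.

## 4. Exact rates for inexact Uzawa algorithms

Let $D=0$, and assume (1.2) in every step, with arbitrary $0<\alpha_1\le\alpha_2$ and $0<\gamma_1\le\gamma_2$. We use the notation

$$\|(u,p)\|_E^2=\langle Au,u\rangle+\langle Cp,p\rangle,\qquad q_\alpha=\max(|1-\alpha_1|,|1-\alpha_2|),$$

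and write $\mathbb D[a,b]$ for the closed disc with diameter $[a,b]$.

The rows of $C^{-1/2}BA^{-1/2}$ are orthonormal. After a change of variables we therefore have

$$A=I,\qquad C=I,\qquad B=(I\ \ 0),\qquad u=(v,w),\tag{4.1}$$

and $\|\cdot\|_E$ is the Euclidean norm. The problem and the bounds split into $m$ scalar problems with $A=B=1$ and $n-m$ scalar problems without constraint.

Inversion maps $\mathbb D[1/b,1/a]$ onto $\mathbb D[a,b]$ for $0<a\le b$. So the complex scalar preconditioners are $\hat A=1/\alpha$ and $\hat C=1/\gamma$ with

$$\alpha\in\mathbb D[\alpha_1,\alpha_2],\qquad\gamma\in\mathbb D[\gamma_1,\gamma_2].\tag{4.2}$$

The scalar iterations are

$$v_+=v-\alpha(v+p),\quad p_+=p+\gamma v_+\qquad\text{and}\qquad w_+=(1-\alpha)w.\tag{4.3}$$

The first has the characteristic polynomial (1.4).

Let $\rho_*=\rho_*(\alpha_1,\alpha_2;\gamma_1,\gamma_2)$ be the largest modulus of a root of $\chi$ over (4.2). Let $\rho_0\le\rho_*$ be the largest modulus of a root over the four corners $(\alpha_i,\gamma_j)$.

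For real parameters, both roots lie in $|z|<\rho$ if and only if

$$\chi(\rho;\alpha,\gamma)>0,\qquad\chi(-\rho;\alpha,\gamma)>0,\qquad1-\alpha<\rho^2.\tag{4.4}$$

These conditions are affine in each parameter. Hence $\rho_0$ is also the maximum over the real rectangle $[\alpha_1,\alpha_2]\times[\gamma_1,\gamma_2]$. Furthermore,

$$1-\alpha_1\le\rho_0^2,\qquad q_\alpha\le\rho_0.\tag{4.5}$$

Indeed, the product of the roots is $1-\alpha$, and for $\alpha>1$ we have $\chi(1-\alpha;\alpha,\gamma)=\alpha\gamma(1-\alpha)<0$.

The number $\rho_*$ is determined by one real inequality.

**Lemma 4.1.** *We have $\rho>\rho_*$ if and only if $\rho>\rho_0$ and*

$$\Big(\sqrt{\chi(\rho;\alpha_1,\gamma_2)\,\chi(\rho;\alpha_2,\gamma_1)}+\sqrt{\chi(-\rho;\alpha_1,\gamma_1)\,\chi(-\rho;\alpha_2,\gamma_2)}\Big)^2>8(2-\alpha_1-\alpha_2)\rho^2.\tag{4.6}$$

*Proof.* Let $\rho>\rho_0$. By connectedness, $\rho>\rho_*$ holds exactly if no polynomial of the family has a root on $|z|=\rho$.

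Let $a_0,r_a$ be the center and radius of $\mathbb D[1/\alpha_2,1/\alpha_1]$, and let $\gamma_0,r_\gamma$ be those of $\mathbb D[\gamma_1,\gamma_2]$. For fixed $z$ on the circle, the values

$$\chi(z;\alpha,\gamma)/\alpha=(z-1)^2/\alpha+(z-1)+\gamma z\tag{4.7}$$

fill the disc with center $N$ and radius $R$, where

$$N=a_0(z-1)^2+(z-1)+\gamma_0z,\qquad R=r_a|z-1|^2+r_\gamma\rho.$$

So the condition is that $\varphi=\alpha_1\alpha_2(|N|^2-R^2)$ be positive on the circle. This is a polynomial of degree at most two in $t=\operatorname{Re}z$, and $t^2$ has the coefficient

$$4\alpha_1\alpha_2\,[a_0(a_0-1)-r_a^2]=2(2-\alpha_1-\alpha_2).$$

At $z=\pm\rho$ we have $\varphi=\alpha_1(N+R)\cdot\alpha_2(N-R)$, which gives the two products in (4.6). They are positive because $\rho>\rho_0$. Lemma 3.4 completes the proof. □

### 4.1. Both preconditioners variable

**Theorem 4.2.** *Let $D=0$, and let $\hat A_k,\hat C_k$ be arbitrary symmetric positive definite matrices satisfying (1.2).*

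1. *The convergence rate is at most $\rho_*$. If $\alpha_1<\alpha_2$, there is a norm*
$$\|(u,p)\|_*^2=c_0\langle Au,u\rangle+c_1\langle C^{-1}Bu,Bu\rangle+2c_2\langle Bu,p\rangle+c_3\langle Cp,p\rangle$$
*with $\|x_{k+1}\|_*\le\rho_*\|x_k\|_*$ in every step. The $c_j$, and the constants of equivalence with $\|\cdot\|_E$, depend only on $\alpha_1,\alpha_2,\gamma_1,\gamma_2$.*
2. *For every $A$ and $B$ with $m\ge2$ there are such preconditioners and an $x_0\ne0$ with $\|x_k\|_E=\rho_*^k\|x_0\|_E$ for all $k\ge1$.*
3. *We have $\rho_*<1$ if and only if (1.3) and (1.5) hold.*
4. *If $\alpha_1+\alpha_2\ge2$, then $\rho_*=\rho_0=\max(-\rho_1,\rho_2)$. Here $\rho_1$ is the smaller root of $\chi(\cdot;\alpha_2,\gamma_2)$, and $\rho_2$ is the larger root of $\chi(\cdot;\alpha_2,\gamma_1)$.*

*Proof.* Remark 3.3 and (4.5) give $\rho_c=\max(\rho_*,q_\alpha)=\rho_*$. By the same remark, for each $\rho>\rho_*$ there are a positive definite $2\times2$ matrix $P$ and a number $c_0>0$, independent of $n$ and $m$, such that

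$$V(x)=P_{11}|v|^2+2P_{12}\langle v,p\rangle+P_{22}|p|^2+c_0|w|^2$$

satisfies $V(\mathcal Mx)\le\rho^2V(x)$ for all admissible $\mathcal M$. Normalize by $\operatorname{tr}P+c_0=1$, let $\rho\downarrow\rho_*$, and pass to a subsequence. The limit is a semidefinite form with $V(\mathcal Mx)\le\rho_*^2V(x)$ in all dimensions. Its null space is invariant under every admissible $\mathcal M$.

We show that the limit is definite if $\alpha_1<\alpha_2$. For $n=m=1$, (4.3) gives

$$vp_+-pv_+=\gamma v^2-\alpha(\gamma v-p)(v+p).$$

This vanishes for two values of $\alpha$ only if $v=p=0$. So there is no common invariant line, and $P$ is either zero or definite.

For $n=2$ and $m=1$, take an admissible $\hat A$ that is not diagonal. It maps the error $(v,w,p)=(1,0,0)$ to one with $w\ne0$, and $(0,1,0)$ to one with $v\ne0$. Hence $P=0$ if and only if $c_0=0$, and the normalization excludes both. In the original variables, $V$ has the form in statement 1.

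For statement 2, apply Theorem 3.2(3) to the scalar problem. Its double is the part of (4.1) formed by the first two components of $v$ and $p$. On the other components take zero initial error and the midpoint preconditioners.

By (4.4), $\rho_0<1$ is equivalent to (1.3). For $\rho=1$, (4.6) is (1.5). This proves statement 3.

If $\alpha_1+\alpha_2\ge2$, then (4.6) holds for all $\rho>\rho_0$, so $\rho_*=\rho_0$. Also $\alpha_2\ge1$, hence $\rho_1\le0\le\rho_2$. Let $\rho>\max(-\rho_1,\rho_2)$. On the real rectangle, (4.7) is smallest at $(\alpha_2,\gamma_1)$ for $z=\rho$, and at $(\alpha_2,\gamma_2)$ for $z=-\rho$. This gives the first two conditions in (4.4). In particular, since $\chi(0;\alpha_2,\gamma)\le0$, both roots of $\chi(\cdot;\alpha_2,\gamma)$ lie in $(-\rho,\rho)$. Therefore $\rho^2>\alpha_2-1\ge1-\alpha_1$, which is the third condition. Thus $\rho>\rho_0$, and statement 4 follows. □

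*Remark 4.3.* For fixed preconditioners, Theorem 4.3 in [18] gives the factor $\max(q_\alpha,-\rho_1,\rho_2,-\rho_3,\rho_4)$, with two further roots $\rho_3,\rho_4$ that involve $\alpha_1$. If $\alpha_1+\alpha_2\ge2$, statement 4 removes these two terms and at the same time lets both preconditioners vary. For example, for $(\alpha_1,\alpha_2,\gamma_1,\gamma_2)=(0.8,1.2,0.1,1)$ the factor $0.934$ becomes $0.902$.

Inner iterations with relative energy errors at most $\delta<1$ for $A$ and $\varepsilon<1$ for $C$ can be written as variable preconditioners with $\alpha_{1,2}=1\mp\delta$ and $\gamma_{1,2}=1\mp\varepsilon$. This is the reflection argument used above; see also [2, Lemma 9]. The sharp convergence condition is then

$$(1+\delta)(3+\varepsilon)<4.$$

For $\varepsilon=0$ it reduces to the bound $\delta<1/3$ known from [6], [10] and [18, Remark 4.6].

*Remark 4.4.* If $\alpha_1\le1\le\alpha_2$, the rate is at most $\rho_*$ also for $D\ne0$. Normalize to $A=I$ and $C=I$. A singular value decomposition of $B$ leads to scalar problems without constraint and to scalar problems with $B=b\in(0,1]$ and $D=1-b^2$. An eigenvalue with $|z|>q_\alpha$ satisfies

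$$\frac{z-1}{\gamma}+(1-b^2)+b^2\,\frac{z\alpha}{z-1+\alpha}=0.$$

The map $\alpha\mapsto z\alpha/(z-1+\alpha)$ takes $\mathbb D[\alpha_1,\alpha_2]$ onto a disc containing $1$. By convexity, the same equation holds with $b=1$ and another $\alpha$ in (4.2). Hence $|z|\le\rho_*$.

### 4.2. Fixed $\hat C$

This is the situation of [18, Theorem 4.5].

**Theorem 4.5.** *Let $D=0$, let $\hat C$ be fixed, and let $\hat A_k$ vary, subject to (1.2). Put*

$$\rho_A=\max_{j=1,2}\rho_*(\alpha_1,\alpha_2;\gamma_j,\gamma_j).$$

1. *For each $\rho>\rho_A$ there is a norm, independent of the $\hat A_k$, in which every iteration matrix has norm at most $\rho$. It is equivalent to $\|\cdot\|_E$ with constants that depend only on $\rho$ and the constants in (1.2).*
2. *For every $A$ and $B$ with $m\ge2$, the rate $\rho_A$ is attained with $\hat C=C/\gamma_1$ or $\hat C=C/\gamma_2$.*
3. *We have $\rho_A<1$ if and only if (1.3) holds and (1.5) holds with $\gamma_1$ replaced by $\gamma_2$.*

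*Proof.* In (4.1) we may take $\hat C$ diagonal. The problem then splits into scalar problems with fixed real $\gamma\in[\gamma_1,\gamma_2]$ and scalar problems without constraint.

Let $\rho>\rho_A$, so that $\rho>\rho_0$. Put $\gamma_1=\gamma_2=\gamma$ in (4.6). Each square root is the geometric mean of two positive affine functions of $\gamma$, so their sum is concave. The inequality holds at both ends of the interval, hence throughout. Thus (3.1) is available for every summand. Since (3.1) is strict, the same matrix serves for nearby values of $\gamma$, and finitely many matrices cover $[\gamma_1,\gamma_2]$. Remark 3.3 gives statement 1.

Statement 2 follows from Theorem 4.2(2).

For statement 3, use the same concavity on $[0,\gamma_2]$ with $\rho=1$. At $\gamma=0$ the inequality reads $4(2-\alpha_1)(2-\alpha_2)>8(2-\alpha_1-\alpha_2)$, which is always true. So only $\gamma_2$ has to be tested. □

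### 4.3. Fixed $\hat A$

The first statement below is an eigenvalue estimate of a known type (compare [12]). It is included for comparison and for use in the proof.

**Theorem 4.6.** *Let $D=0$, let $\hat A$ be fixed, and assume (1.2).*

1. *If $\hat C$ is fixed too, the largest possible rate is $\rho_0$.*
2. *If $\hat C_k$ varies, the largest rate over all problems is the largest modulus $\rho_C$ of a root of*
$$(z-1)(z-1+\alpha')(z-1+\alpha'')+\gamma z\big[\tau\alpha'(z-1+\alpha'')+(1-\tau)\alpha''(z-1+\alpha')\big],$$
*where $\alpha',\alpha''\in[\alpha_1,\alpha_2]$, $\tau\in[0,1]$ and $\gamma\in\mathbb D[\gamma_1,\gamma_2]$. It is attained with $n=4$ and $m=2$.*
3. *We have $\rho_C<1$ if and only if $\rho_*(\alpha_i,\alpha_i;\gamma_1,\gamma_2)<1$ for $i=1,2$.*

*Proof.* We use (4.1). Let $z$ be an eigenvalue of some $\mathcal M_\Delta$ with $|z|>q_\alpha$ and eigenvector $(u,p)$. Then $(z-1)\hat A+I$ is nonsingular, $p\ne0$, and

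$$(z-1)\hat Cp+zB\big((z-1)\hat A+I\big)^{-1}B^Tp=0.$$

Take $|p|=1$ and multiply by $p^*$. We have $p^*\hat Cp=1/\gamma$ with $\gamma\in\mathbb D[\gamma_1,\gamma_2]$, and $\gamma$ is real if $\hat C$ is fixed. The second term gives $z$ times a convex combination of the numbers $\alpha/(z-1+\alpha)$ with $\alpha\in[\alpha_1,\alpha_2]$. These form a circular arc or a segment, so two of them suffice:

$$\frac{z-1}{\gamma}+z\Big[\frac{\tau\alpha'}{z-1+\alpha'}+\frac{(1-\tau)\alpha''}{z-1+\alpha''}\Big]=0.\tag{4.8}$$

Thus $z$ is a root of the cubic in statement 2. For $\alpha'=\alpha''=\alpha$ the cubic is $(z-1+\alpha)\chi$, so $\rho_C\ge q_\alpha$. Hence $\rho_c\le\rho_C$.

Conversely, the cubic is the characteristic polynomial for

$$A=I,\qquad \hat A=\operatorname{diag}(1/\alpha',1/\alpha''),\qquad B=(\sqrt\tau,\ \sqrt{1-\tau}),\qquad\hat C=1/\gamma.$$

Theorem 3.2 now gives statement 2.

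Let $\hat C$ be fixed. If $z$ is real, the bracket in (4.8) equals $\alpha/(z-1+\alpha)$ for some $\alpha\in[\alpha_1,\alpha_2]$. Then $z$ is a root of $\chi$ with real parameters, and $|z|\le\rho_0$. If $z$ is not real, eliminate $p$ instead:

$$(z-1)^2\hat Au+(z-1)u+zB^T\hat C^{-1}Bu=0,\qquad u\ne0.$$

Multiplication by $u^*$ gives a real quadratic equation with the roots $z,\bar z$. Hence $|z|^2=1-|u|^2/(u^*\hat Au)\le1-\alpha_1$. By (4.5) the rate is at most $\rho_0$. Equality holds for one of the pairs $\hat A=A/\alpha_i$, $\hat C=C/\gamma_j$.

The condition in statement 3 is necessary, as the case $\alpha'=\alpha''$ shows. Assume that it holds. Then (1.3) holds and $q_\alpha\le\rho_0<1$. By statement 1 and continuity in $\gamma$, it suffices to exclude roots of the cubic on $|z|=1$. The point $z=1$ is not a root.

For $|z|=1$ and $\alpha\in[\alpha_1,\alpha_2]$, the equation $\chi(z;\alpha,\gamma)=0$ means

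$$\gamma=y(\alpha):=\xi-i\operatorname{Im}z,\qquad \xi=\frac{|z-1|^2}{2b},\qquad b=\frac{\alpha}{2-\alpha}.$$

Here $(\operatorname{Im}z)^2=b\xi(2-b\xi)$. As $z$ varies, $\xi$ runs through $[0,2/b]$, which contains $[\gamma_1,\gamma_2]$ by (1.3). So $y(\alpha)\notin\mathbb D[\gamma_1,\gamma_2]$ for all $|z|=1$ if and only if

$$(\xi-\gamma_1)(\xi-\gamma_2)+b\xi(2-b\xi)>0\qquad\text{for }\xi\in[\gamma_1,\gamma_2].$$

The left side is concave in $b$. The inequality holds for $\alpha_1$ and $\alpha_2$, hence for all $\alpha$ between them.

Suppose now that (4.8) holds with $|z|=1$, that is,

$$1/\gamma=\tau/y(\alpha')+(1-\tau)/y(\alpha'').$$

The points $y(\alpha)$ form a horizontal segment $Y$ in the open right half-plane. The closed disc with diameter $Y$ does not contain $0$, so its image under inversion is convex. Therefore $\gamma$ lies in this disc, and $\operatorname{Re}\gamma-i\operatorname{Im}z\in Y$. If $\operatorname{Im}z\ne0$, the same argument applies to the closed half-plane that is bounded by the line through $Y$ and does not contain $0$. Thus $|\operatorname{Im}\gamma|\ge|\operatorname{Im}z|$ in all cases. It follows that the point $\operatorname{Re}\gamma-i\operatorname{Im}z$ of $Y$ belongs to $\mathbb D[\gamma_1,\gamma_2]$, a contradiction. □

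## 5. Exact rates for symmetric preconditioners

Let $D=0$ and $\vartheta=1$. In [2], [16] and [18, Theorem 5.5] the matrix $\hat A$ is fixed and

$$\beta_1\hat C_k\le B\hat A^{-1}B^T\le\beta_2\hat C_k.\tag{5.1}$$

These are bounds of the form (2.2), so Theorem 3.2 applies directly and gives the exact rate of each doubled problem.

We now let $\hat A$ vary as well and assume

$$\alpha_1\hat A_k\le A\le\alpha_2\hat A_k,\qquad -d_1C\le\hat C_k-B\hat A_k^{-1}B^T\le d_2C,\tag{5.2}$$

with $0<d_1<\alpha_1\le\alpha_2$ and $d_2>0$. Put

$$\psi(z;\alpha,d)=\alpha z^2+d(z-1)(z-1+\alpha),\qquad \Psi(z)=\psi(z;\alpha_1,-d_1)\,\psi(z;\alpha_2,d_2).$$

Let $\sigma_*$ be the largest modulus of a root of $\psi$ for $\alpha\in\mathbb D[\alpha_1,\alpha_2]$ and $d\in\mathbb D[-d_1,d_2]$. Let $\sigma_0$ be the largest modulus over the four real corners.

**Theorem 5.1.** *Let $D=0$, and let both preconditioners vary subject to (5.2).*

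1. *The convergence rate is at most $\max(q_\alpha,\sigma_*)$. Equality holds for every $A$ and $B$ with $2\le m<n$.*
2. *We have $\rho>\sigma_*$ if and only if $\rho>\sigma_0$ and*
$$\big(\sqrt{\Psi(\rho)}+\sqrt{\Psi(-\rho)}\big)^2>4\kappa\rho^2,$$
*where $\kappa=2d_1d_2(\alpha_1+\alpha_2-2)+(d_2-d_1)(\alpha_1+\alpha_2-2\alpha_1\alpha_2)$.*

*Proof.* Use the splitting (4.1). For the scalar problem with $\hat A=1/\alpha$ and $\hat S=d$, the eigenvalues are the roots of $\psi$. The summands without constraint contribute $q_\alpha$. Theorem 3.2 and Remark 3.3 give the upper bound. The value $\sigma_*$ is attained as in Theorem 4.2(2). The value $q_\alpha$ is attained with $\hat A=A/\alpha_i$ and an initial error $(u,0)$ with $Bu=0$.

Let $\rho>\sigma_0$. The leading coefficient $\alpha+d$ of $\psi$ never vanishes. So $\rho>\sigma_*$ holds exactly if there is no root on $|z|=\rho$. A root on this circle requires $d\ne0$ and

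$$z^{-2}\big[(z-1)^2/\alpha+z-1\big]=-1/d.$$

The numbers $-1/d$ fill the complement of the open disc with diameter $(-1/d_2,1/d_1)$. Let $g_0,r_g$ be the center and radius of this disc, and let $a_0,r_a$ be as in Lemma 4.1. Then $z$ is not a root for any $\alpha,d$ if and only if $|N|<R$, where

$$N=a_0(z-1)^2+(z-1)-g_0z^2,\qquad R=r_g\rho^2-r_a|z-1|^2.$$

At $z=\pm\rho$ we have

$$R-N=\frac{\psi(z;\alpha_1,-d_1)}{\alpha_1d_1}>0,\qquad R+N=\frac{\psi(z;\alpha_2,d_2)}{\alpha_2d_2}>0.$$

As $R$ is affine in $t=\operatorname{Re}z$, it is positive on the whole circle. The condition is therefore that $\varphi=\alpha_1\alpha_2d_1d_2(R^2-|N|^2)$ be positive. We have $\varphi(\pm\rho)=\Psi(\pm\rho)$, and $t^2$ has the coefficient

$$4\alpha_1\alpha_2d_1d_2\,[r_a^2-(a_0-g_0)(a_0-1)]=\kappa.$$

Lemma 3.4 gives statement 2. □

*Remark 5.2.* Suppose that (5.1) holds with $\hat A_k$ in place of $\hat A$, and that $\beta_1<1<\beta_2$. Since $B\hat A_k^{-1}B^T\le\alpha_2C$, the second condition in (5.2) follows with $d_1=\alpha_2(1-1/\beta_2)$ and $d_2=\alpha_2(1/\beta_1-1)$. If $d_1<\alpha_1$, Theorem 5.1 bounds the rate. We do not claim that the bound is attained under these narrower assumptions.

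## 6. Examples

All examples concern inexact Uzawa algorithms with $D=0$.

**The scaling of [3].** Let $\alpha_2=\gamma_2=1$. Table 1 gives the exact condition on $\alpha_1$ under which convergence holds for all problems and all $\gamma_1\in(0,1]$. It follows from (1.5) and Theorems 4.2, 4.5 and 4.6.

Table 1. Exact convergence conditions for $\alpha_2=\gamma_2=1$

| | $\hat C$ fixed | $\hat C$ variable |
|---|---|---|
| $\hat A$ fixed | $\alpha_1>0$ | $\alpha_1\ge2/3$ |
| $\hat A$ variable | $\alpha_1>1/3$ | $\alpha_1\ge2/3$ |

The upper left entry is the result of [3]. For the lower left entry, Theorem 4.5 in [18] requires $\alpha_1>1-1/\sqrt5\approx0.553$.

The failure at $\alpha_1=1/3$ can be seen directly. Identify $\mathbb R^2$ with $\mathbb C$, and let $A=B=\hat C=I$, $f=g=0$ and $z=e^{i\pi/3}$. The maps

$$\hat A_k\xi=2\xi+z^{2k}\bar\xi$$

are real symmetric, have the eigenvalues $1$ and $3$, and repeat with period three. Each of them alone gives the rate $\sqrt{2/3}$. Used in turn, they produce the cycle $u_k=z^k$, $p_k=z^{k-1}$, as one checks from $z^2=z-1$.

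**A Stokes problem.** For the driven cavity on the finest mesh, Table 1 in [18] reports the constants $\alpha_1=0.561$, $\alpha_2=1$, $\gamma_1=0.210$ and $\gamma_2=1.002$. With these values, Theorem 4.3 in [18] gives the factor $0.920$ for fixed preconditioners.

Here $\rho_0=0.79$. At $\rho=0.79$ the right side of (4.6) is $2.19$. The left side is $2.63$ if both $\gamma_j$ are set to $0.210$, and $2.33$ if both are set to $1.002$. Hence the worst-case rate is $0.79$ even if $\hat A$ varies arbitrarily within its bounds. If $\hat C$ varies too, (4.6) fails at $0.93$ and holds at $0.94$, so $\rho_*$ lies between these numbers.

**Concluding remarks.** For both classes of methods, a question about all products of iteration matrices has been reduced to an eigenvalue problem for fixed complex preconditioners. Under (1.2), the sign of $\alpha_1+\alpha_2-2$ explains the coincidence, noticed in [18, Remark 4.6], of the convergence conditions for fixed and variable preconditioners. Our lower bounds use errors that rotate in a plane. For $m=1$, and for general matrix bounds without doubling, we have proved only the upper bounds.

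## References

1. K. Arrow, L. Hurwicz, and H. Uzawa, *Studies in linear and non-linear programming*, Stanford University Press, 1958.
2. R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math. **56** (1990), 645–666.
3. J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal. **34** (1997), 1072–1092.
4. L. Chen, R. Guo, and J. Wei, *Transformed primal-dual methods with variable-preconditioners*, arXiv:2312.12355.
5. L. Chen and Y. Wu, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409.
6. X.-L. Cheng, *On the nonlinear inexact Uzawa algorithm for saddle-point problems*, SIAM J. Numer. Anal. **37** (2000), 1930–1934.
7. H. C. Elman and G. H. Golub, *Inexact and preconditioned Uzawa algorithms for saddle point problems*, SIAM J. Numer. Anal. **31** (1994), 1645–1661.
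8. D. Hinrichsen and A. J. Pritchard, *Mathematical systems theory I*, Springer, 2005.
9. R. A. Horn and C. R. Johnson, *Matrix analysis*, 2nd ed., Cambridge University Press, 2013.
10. Q. Hu and J. Zou, *Two new variants of nonlinear inexact Uzawa algorithms for saddle-point problems*, Numer. Math. **93** (2002), 333–359.
11. L. Lessard, B. Recht, and A. Packard, *Analysis and design of optimization algorithms via integral quadratic constraints*, SIAM J. Optim. **26** (2016), 57–95.
12. Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl. **35** (2014), 143–173.
13. Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl. **40** (2019), 122–146.
14. A. Rantzer, *On the Kalman–Yakubovich–Popov lemma*, Systems Control Lett. **28** (1996), 7–10.
15. M. A. Rotea, M. Corless, D. Da, and I. R. Petersen, *Systems with structured uncertainty: relations between quadratic and robust stability*, IEEE Trans. Automat. Control **38** (1993), 799–803.
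16. Z. Tong and A. Sameh, *On an iterative method for saddle point problems*, Numer. Math. **79** (1998), 643–646.
17. S. Yamamoto and H. Kimura, *On structured singular values of reciprocal matrices*, Systems Control Lett. **26** (1995), 163–165.
18. W. Zulehner, *Analysis of iterative methods for saddle point problems: a unified approach*, Math. Comp. **71** (2002), 479–505.
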